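# Motif Identifiability with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

The Motif Identifiability Theorem of Gupta, Bastani and Solar-Lezama asserts that a sparse, local intermediate layer has motif error at most $k$ times the end-to-end error, where $k=O(\#_{\max}^2|p_2|n^2/(\#^*\alpha^2))$. We determine the optimal constant. For sparse, well-separated motifs on an independent background it is $\Theta(1/\alpha)$, whatever the window size, the number of motif kinds, or the number of motifs. As the error tends to zero, it is exactly $2\#_{\max}/(\#^*\alpha)$. Our theorem also covers dependent backgrounds, models with the wrong density and, under a condition on partial views of a motif, overlapping motif cells. It contains a limit on how much of the input the cells may cover and a term for background dependence. Neither can be removed: we give two examples that satisfy all the original assumptions and have zero end-to-end error but constant motif error.

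## 1 Introduction

Consider a network that reads digits from an image in two stages. A local detector $\hat g$ marks a few positions, and an arbitrary decoder $\hat h$ turns the marks into an answer. Only the answer is supervised. Gupta, Bastani and Solar-Lezama (2026), whom we abbreviate GBS, asked when correct answers force the marks to be the true digits, or *motifs*.

Their theorem bounds motif error by $k$ times end-to-end error. The constant in their proof is
$$k_{\rm GBS}=\frac{16\,\#_{\max}^2\,|p_2|\,n(n-1)}{\#^*\alpha^2}.$$
Here $n$ is the number of motif kinds and $|p_2|$ is the size of a motif cell. The expected number of motifs is $\#^*$, of which $\#_{\max}$ are of the most frequent kind. The parameter $\alpha$ measures how often editing one motif changes the label. For ten equally frequent kinds, 4.5 motifs per image, $17\times17$ windows and $\alpha=1/4$, the constant exceeds $10^6$.

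These losses come from examining one kind of mistake, at one offset, at a time. We charge all mistakes to the end-to-end error together. For the same parameters, with independent noise and well-separated motifs on a sufficiently large canvas, our constant is $128$, and it tends to $0.8$ as the error tends to zero.

**Contributions.** First, we prove an identifiability theorem with the optimal order in $\alpha$ and the exact leading constant, together with matching lower bounds. Second, we relax two hypotheses. The model's density need not equal the true density, and motif cells may overlap if partial views of a motif resemble background. GBS left a relaxation of the latter type to future work. Third, we show that the GBS theorem is false in its stated generality, for two separate reasons, and we find a sharp threshold for each.

**Related work.** GBS is the closest work, and we know of no later improvement of its bound. We take from it the model, the flow formulation of necessity, the counting argument, and the idea of pairing inputs that a detector cannot distinguish.

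Wang, Tsamoura and Roth (2023) bound latent classification error by label error when the input is already divided into instances. They obtain a linear rate for known decoders under unambiguity conditions, and they also study unknown decoders. Marconato et al. (2023) and Bortolotti et al. (2025) characterize *reasoning shortcuts*, which are optimal models with unintended concepts. Our first counterexample uses a parity cancellation of the kind familiar from that literature. In our setting the number and positions of the concepts are also unknown.

Our upper bound uses two standard tools, maximal coupling and a Bonferroni-type inequality. Our second counterexample uses a theorem of Holroyd and Liggett (2016).

## 2 Preliminaries

Positions form a finite box $I\subset\mathbb Z^l$. Distances are in $\ell_\infty$, and $B(i,s)$ is the closed ball of radius $s$ about $i$. Fix an integer $r\ge1$. The *footprint* at $i$ is $p(i)=B(i,r)$, and the *cell* at $i$ is $p_2(i)=i+\Delta$, where $\Delta=B(0,2r)$.

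A *pattern* $m$ is a set of motifs $(i,c)\in I\times[n]$. The true detector $g^*$ maps an input $x$ to its pattern, and the label is $h^*(m)$. To avoid boundary conventions, we take inputs to be defined on $\mathbb Z^l$ and all motif cells to lie in $I$. All maps are measurable.

**Locality.** A local model with $\hat n$ channels has the form
$$\hat g(x)[j]=\hat g_{\rm loc}(x[p(j)])\in\{0,1\}^{\hat n},\qquad j\in I.$$
Its nonzero entries are its *activations*. Both $\hat n$ and the decoder $\hat h$ are arbitrary.

**Sparsity.** Let $\#_c$ be the expected number of motifs of kind $c$. Put $\#^*=\sum_c\#_c$ and $\#_{\max}=\max_c\#_c$, and let $\#(\hat g)$ be the expected number of activations. Define
$$w=\frac{\#_{\max}}{\#^*},\qquad \theta=\frac{|\Delta|\,\#^*}{|I|},\qquad \sigma=\Big(\frac{\#(\hat g)}{\#^*}-1\Big)_+ .$$
We call $\theta$ the *coverage* and $\sigma$ the *surplus*. The GBS hypothesis of equal densities gives $\sigma=0$.

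## 3 Optimal Motif Identifiability Theorem

### 3.1 Theorem Statement

Section 3.2 defines the errors $\mathcal E$ and $\mathcal E_m^t$. Section 3.3 introduces the assumptions and the background dependence coefficient $\beta$.

**Theorem 1.** *Assume $(t,\Lambda)$-Separation, Motif-Sufficiency and $(\alpha,R)$-Motif-Necessity, and suppose $(2+\Lambda)\theta<1$. Put*
$$\nu=\Big(\frac{2R+4r+1}{4r+1}\Big)^l,\qquad C=\frac{\big((8\nu+2\Lambda+1)\theta-1\big)_+}{1-(2+\Lambda)\theta}.$$
*For any local $\hat g$ and any $\hat h$, let $\epsilon=\mathcal E(\hat h\circ\hat g)+2\beta\#^*$. Then*
$$\mathcal E_m^t(\hat g)\le(32+2C)\frac{\epsilon}{\alpha}+(2+C)\sigma. \tag{1}$$
*If $\epsilon<\alpha/32$, then*
$$\mathcal E_m^t(\hat g)\le\frac{2w\,\epsilon}{\alpha-3\epsilon}+2\sigma+C\Big(\frac{2\epsilon}{\alpha}+\sigma\Big). \tag{2}$$

We have $C=0$ whenever $\theta\le1/(8\nu+2\Lambda+1)$. Three cases illustrate the result.

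- **The original assumptions** are the case $t=2r$, $\Lambda=0$, $R=4r$. Here $\nu\le3^l$, and the theorem applies whenever $\theta<1/2$.
- **Independent noise.** Suppose the background is i.i.d., motifs are more than $6r$ apart, and $\theta\le1/(8\cdot4^l+1)$. Taking $R=6r$ gives $\beta=C=0$. Every model with $\#(\hat g)\le\#^*$ then satisfies
$$\mathcal E_m\le\frac{32\,\mathcal E}{\alpha},\qquad\text{and}\qquad \mathcal E_m\le\frac{\#_{\max}}{\#^*}\cdot\frac{2\,\mathcal E}{\alpha-3\mathcal E}\quad\text{if }\mathcal E<\frac{\alpha}{32}.$$
For equally frequent kinds the leading constant is $2/(n\alpha)$. In comparison, $k_{\rm GBS}\ge16|\Delta|(n-1)/\alpha$, because $n\#_{\max}\ge\#^*$ and $\#_{\max}\ge\alpha$.
- **Overlapping cells.** For $t=0$, footprints may be adjacent, and the theorem recovers the exact position of each motif.

### 3.2 Error Metrics

End-to-end error is $\mathcal E(\hat h\circ\hat g)=P[\hat h(\hat g(x))\ne h^*(m)]$.

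Fix an integer $0\le t\le2r$ and a channel assignment $\tau:[\hat n]\to[n]$. A motif $(i,c)$ is *recovered* if $B(i,t)$ contains exactly one activation and its channel $a$ satisfies $\tau(a)=c$. Define
$$\mathcal E_m^t(\hat g)=1-\frac{\max_\tau \mathbb E[\text{number of recovered motifs}]}{\max(\#(\hat g),\#^*)}.$$
The GBS motif error is $\mathcal E_m=\mathcal E_m^{2r}$.

### 3.3 Assumptions

Appendix A gives the formal versions.

**$(t,\Lambda)$-Separation.** Motifs are more than $2r+t$ apart. A view of a motif that is off center by more than $t$ is at most $\Lambda$ times as likely as the same view of background. For $t=2r$ no such views exist, and the assumption is exactly the Non-Overlapping assumption of GBS.

**Motif-Sufficiency.** As in GBS, the input consists of independent motif patches placed on a stationary background.

**$(\alpha,R)$-Motif-Necessity.** Each way of deleting or replacing one motif changes the label on a flow of mass $\alpha$. The edited motif must be more than $R\ge4r$ from all others. Under Non-Overlapping this is automatic for $R=4r$, which gives the GBS assumption.

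The coefficient $\beta$ measures the dependence between the background within distance $3r$ of a point and the background beyond distance $R-3r$. It vanishes for constant backgrounds. It also vanishes for i.i.d. backgrounds when $R\ge6r$, and for backgrounds with dependence range $\kappa$ when $R\ge6r+\kappa$.

### 3.4 Proof Sketch

A missed motif looks like a deleted one. Two kinds reported in the same channel look alike after a suitable shift. Each mistake therefore produces pairs of inputs with equal activations and different labels, and $\hat h$ fails on at least one input of each pair.

We add the flows for all kinds, channels and shifts. The difficulty is that one failure of $\hat h$ could now be counted many times. We choose weights under which each motif contributes at most $2$ to this count. Contributions from distant motifs are nearly independent, so any further overcounting is of second order. This bounds twice the misses plus the confusions. The activation budget then controls duplicates and background activations. Appendix B contains the full proof.

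## 4 Optimality

The first result shows that the leading terms of (2) are exact and that (1) has the right order.

**Theorem 2.** *Fix $l,r,n\ge1$ and $\alpha\in(0,1/2]$. There are instances satisfying the GBS assumptions, with $\beta=C=0$ and $w$ arbitrarily close to any value in $[1/n,1]$, for which the following hold.*

*(a) For all $0\le\eta\le\eta'\le1/2$, some model has $\mathcal E=\alpha\eta$, $\sigma=w(\eta'-\eta)$ and*
$$\mathcal E_m=\frac{2w\,\mathcal E/\alpha+2\sigma}{1+\sigma}.$$

*(b) If $\mathcal E_m\le k\,\mathcal E$ for all models with $\#(\hat g)=\#^*$, then $k\ge2/(5\alpha)$.*

The second result shows that the GBS assumptions alone give no finite constant.

**Theorem 3.** *For every $r\ge1$, each of the following occurs in an instance satisfying the GBS assumptions with $\alpha=1/2$, for a model with $\hat n=n$, $\#(\hat g)=\#^*$ and $\mathcal E=0$.*

*(a) The background is i.i.d., $\theta$ is arbitrarily small, motifs are at least $6r$ apart, and $\mathcal E_m=1/2$.*

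*(b) The coverage $\theta$ is any prescribed value in $\big(\tfrac12,\tfrac{4r+1}{4r+2}\big]$, necessity holds for some $R$ with $\beta=0$, and $\mathcal E_m=1$.*

By (a), the term $\beta$ cannot be omitted, and separation greater than $6r$ is the exact requirement for i.i.d. backgrounds. By (b), the coverage threshold $1/2$ cannot be raised. Appendix C proves both theorems.

## 5 Conclusion

For sparse inputs whose background has short-range dependence, motif error is at most a universal multiple of $\mathcal E/\alpha+\sigma$. To first order, the best possible bound is $2w\mathcal E/\alpha+2\sigma$. Identifiability can fail when neighboring motifs see shared noise or when cells cover more than half the input. We have not optimized the constant $C$ at intermediate coverage.

## A Formal Assumptions

### A.1 Motif-Sufficiency

Draw a pattern $m\sim P_m$ with disjoint footprints. Independently draw a stationary field $b:\mathbb Z^l\to\mathbb R^d$. For each $(i,c)\in m$, overwrite $b$ on $p(i)$ with an independent patch of law $P_c$. The result is $x$, and $g^*(x)=m$ almost surely.

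A *scene* consists of $m$, the whole field $b$, and the patches. The *lone input* of kind $c$ is generated in the same way from the pattern $\{(0,c)\}$.

Given $R$, let $\beta$ be the total variation distance between the joint law of
$$\big(b[B(0,3r)],\ b[\mathbb Z^l\setminus B(0,R-3r)]\big)$$
and the product of its two marginals. We normalize total variation to lie in $[0,1]$.

### A.2 $(t,\Lambda)$-Separation

Almost surely, distinct motifs are at distance greater than $2r+t$. For every kind $c$ and every $o\in\Delta\setminus B(0,t)$, the law of $x[p(o)]$ in the lone input of kind $c$ is at most $\Lambda$ times the law of $b[p(0)]$. When $t=2r$ we take $\Lambda=0$.

For an example with $t=0$ and $\Lambda=1$, let the background be i.i.d. uniform on $[0,1)$. Let a patch of kind $c$ be uniform subject to its pixels summing to $c/n$ modulo $1$. Every proper subset of its pixels is then i.i.d. uniform.

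### A.3 $(\alpha,R)$-Motif-Necessity

Fix $\alpha>0$ and an integer $R\ge4r$. A motif is *clear* in $m$ if all other motifs of $m$ are at distance greater than $R$. There are two families of *edit types*.

- The deletion of kind $c$ relates $m=m_0\sqcup\{(i,c)\}$ to $m'=m_0$.
- For $c\ne c'$ and $s\in B(0,4r)$, the replacement $(c,c',s)$ relates $m=m_0\sqcup\{(i,c)\}$ to $m'=m_0\sqcup\{(i+s,c')\}$.

For each edit type we require a *flow*: a measure $F$ of mass $\alpha$ on related pairs, with both marginals at most $P_m$. On its support, $h^*(m)\ne h^*(m')$, and the edited motifs are clear in their respective patterns.

The shift $s$ is the difference of the two offsets in the GBS definition. The deletion flow shows that $\alpha\le\#_c$ for every $c$.

## B Proof of Theorem 1

### B.1 Notation

Fix $\hat g$ and $\hat h$, and write $\mathcal E=\mathcal E(\hat h\circ\hat g)$. Put
$$\rho=\mathbb E\,\|\hat g_{\rm loc}(b[p(0)])\|_1,\qquad V=|B(0,R+2r)|=\nu|\Delta|.$$

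The *code* $K_i$ of a motif at $i$ is the output of $\hat g$ on $p_2(i)$, translated to $\Delta$. Let $Q_c$ be the law of the code in the lone input of kind $c$. A clear motif's code depends only on its own patch and on $b[B(i,3r)]$. Given $m$, this code and the translated background have the same joint law as in the lone input.

Write $\varnothing$ for the empty code and $\langle o,a\rangle$ for the code with a single activation, at offset $o$ in channel $a$. Define
$$u_c=\frac{\#_c}{\#_{\max}},\qquad q_a(c,o)=u_cQ_c(\langle o,a\rangle),\qquad A_{ca}=\sum_oq_a(c,o),\qquad S_a=\sum_cA_{ca}.$$
Then $u_c\le1$ and $\sum_cu_c=1/w$. Choose $\tau(a)\in\arg\max_cA_{ca}$, and set
$$\mathrm{FN}=\sum_c\#_cQ_c(\varnothing),\qquad \mathrm{CF}=\sum_a\sum_{c\ne\tau(a)}\sum_o\#_cQ_c(\langle o,a\rangle).$$

### B.2 Lemmas

**Lemma 4 (Misses).** $\mathrm{FN}\le2\epsilon\#^*/\alpha+\theta\rho|I|$.

*Proof.* Take $(m,m')$ in the support of the deletion flow for $c$, with the deleted motif at $i$. Generate both scenes from the same background and the same remaining patches. Their activations agree outside $p_2(i)$. With probability at least $Q_c(\varnothing)-|\Delta|\rho$, neither has an activation in $p_2(i)$. The decoder then errs on at least one of them, so
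$$P[\text{error}\mid m]+P[\text{error}\mid m']\ge Q_c(\varnothing)-|\Delta|\rho.$$
Integrating against the flow gives $2\mathcal E\ge\alpha(Q_c(\varnothing)-|\Delta|\rho)$. Multiply by $\#_c/\alpha$ and sum over $c$. ∎

To use all flows at once, we define weighted *moves*. Each move $e$ has two ordered endpoints, a weight $\mu_e$, and a flow $F_e$.

- For each $c$, a *deletion move* has endpoints $(c,\varnothing)$ and $\bot$. Its weight is $2u_cQ_c(\varnothing)$, and its flow is the deletion flow for $c$.
- For each channel $a$, ordered pair $c\ne c'$, and offsets $o,o'\in\Delta$, a *replacement move* has endpoints $(c,\langle o,a\rangle)$ and $(c',\langle o',a\rangle)$. Its weight is $q_a(c,o)q_a(c',o')/S_a$, and its flow is that of type $(c,c',o-o')$.

We omit channels with $S_a=0$ and moves of weight zero. Let $T=\sum_e\mu_e$.

**Lemma 5 (Weights).** *The moves with endpoint $(c,\xi)$ have total weight at most $2u_cQ_c(\xi)$. Moreover, $\#_{\max}T\ge2\,\mathrm{FN}+\mathrm{CF}$.*

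*Proof.* The first claim is immediate for $\xi=\varnothing$. The endpoint $(c,\langle o,a\rangle)$ receives weight at most $q_a(c,o)$ as a first endpoint and at most the same as a second endpoint.

Deletion moves have total weight $2\,\mathrm{FN}/\#_{\max}$. Replacement moves in channel $a$ have total weight
$$S_a-\sum_c\frac{A_{ca}^2}{S_a}\ge S_a-\max_cA_{ca}.$$
The right side sums over $a$ to $\mathrm{CF}/\#_{\max}$. ∎

**Lemma 6 (Coupling).** *There are numbers $\zeta(c,\xi)\ge0$ satisfying $\sum_\xi Q_c(\xi)\zeta(c,\xi)\le\beta+V\rho$ with the following property. Let a move have endpoints $(c,\xi)$ and $(c',\xi')$. Let $(m,m')$ be in the support of its flow, with edited positions $i$ and $i'$. Then*
$$P[\text{error}\mid m,K_i=\xi]+P[\text{error}\mid m',K_{i'}=\xi']\ge1-\zeta(c,\xi)-\zeta(c',\xi'). \tag{3}$$
*For a deletion move, (3) holds with no conditioning on $K_{i'}$ and with $V\rho$ in place of $\zeta(c',\xi')$.*

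*Proof.* Call a scene *noisy at $i$* if $\hat g_{\rm loc}(b[p(j)])\ne0$ for some $j\in B(i,R+2r)$. This event concerns the field before any overwriting, and its probability is at most $V\rho$.

In the lone input of kind $c$, let $\gamma(c,\xi)$ be the total variation distance between the law of $b[\mathbb Z^l\setminus B(0,R-3r)]$ given $K_0=\xi$ and its unconditional law. The code is a function of $b[B(0,3r)]$ and an independent patch. Hence $\sum_\xi Q_c(\xi)\gamma(c,\xi)\le\beta$. Set
$$\zeta(c,\xi)=\gamma(c,\xi)+P[\text{noisy at }0\mid K_0=\xi].$$
These numbers satisfy the required bound.

For a deletion, put $i'=i$. Let
$$U=B(i,R-3r)\cup B(i',R-3r),\qquad W=B(i,R-2r)\cup B(i',R-2r).$$
The *context* of a scene consists of $b$ outside $U$ and the patches of the unedited motifs. It has the same law given $m$ as given $m'$. Conditioning on the codes changes this law by at most $\gamma(c,\xi)$ and $\gamma(c',\xi')$, respectively. For a deletion the second change is zero.

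Couple the two contexts maximally, and complete each scene from its conditional law. With probability at least the right side of (3), the contexts agree, the first scene is not noisy at $i$, and the second is not noisy at $i'$. We show that the two outputs of $\hat g$ then agree.

Windows centered outside $W$ avoid $U$, which contains both edited footprints. The context therefore determines their outputs.

Windows centered in $W$ avoid every unedited footprint, because the edited motifs are clear. Also, $W$ contains both edited cells and lies in $B(i,R+2r)\cap B(i',R+2r)$. Since neither scene is noisy, its only activations in $W$ are those of its edited motif's code. For a deletion there are none in either scene. For a replacement each scene has exactly one, in channel $a$ at position $i+o=i'+o'$.

The outputs agree and the labels differ, so at least one scene is decoded incorrectly. ∎

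**Lemma 7 (All mistakes at once).** *Put $y=4V\rho/w$. For every $z\in[0,1]$ with $zT\le1$,*
$$z(T-y)-z^2T^2\le2\epsilon/\alpha. \tag{4}$$

*Proof.* Multiply (3) by $z\mu_eF_e(m,m')$, and sum over all moves and pairs. The left side becomes $\mathbb E[\mathbf 1_{\rm error}L]$ for a nonnegative function $L$ of the scene, which we write out below.

*Lower bound.* By Lemma 5, the $\zeta$ terms contribute at most $2\alpha z(\beta+V\rho)/w$. Deletion moves have total weight at most $2/w$, so their $\bot$ endpoints contribute at most $2\alpha zV\rho/w$. Since $\alpha/w\le\#^*$, we obtain
$$\mathbb E[\mathbf 1_{\rm error}L]\ge\alpha z(T-y)-2\beta\#^*. \tag{5}$$

*The function $L$.* Fix $m$ with $P_m(m)>0$, and list its clear motifs as $(i_1,c_1),\dots,(i_J,c_J)$. For a move $e$ and a side $s\in\{1,2\}$, consider the pairs whose side $s$ equals $m$ and has its edited motif at $i_j$. Let $\varphi_{e,s}(j)$ be their $F_e$-mass divided by $P_m(m)$. The marginal constraint gives $\sum_j\varphi_{e,s}(j)\le1$. We have $L=v_0+v_1+\dots+v_J$, where
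$$v_0=z\sum_{e\text{ deletion}}\mu_e\frac{F_e(\text{side 2 equals }m)}{P_m(m)},$$
$$v_j=\frac{z}{Q_{c_j}(K_{i_j})}\sum_{(e,s):\ \text{endpoint }s\text{ of }e\text{ is }(c_j,K_{i_j})}\mu_e\,\varphi_{e,s}(j)\qquad(j\ge1).$$
Given $m$, the term $v_0$ is a constant at most $zT\le1$. Each other $v_j$ is a function of $K_{i_j}$ and lies in $[0,2]$ by Lemma 5.

Let $\bar L(m)=\mathbb E[L\mid m]$. Each side of a move $e$ contributes at most $z\mu_e$ to $\bar L(m)$, and contributes exactly $\alpha z\mu_e$ on average over $m$. Thus
$$\bar L(m)\le2zT,\qquad \mathbb E\bar L=2\alpha zT. \tag{6}$$

*Upper bound.* Let $G_j=\min\big(1,\frac12\sum_{k<j}v_k\big)$, so that $G_0=0$. Since $1-G_j\le\prod_{k<j}(1-v_k/2)$, telescoping gives $\sum_jv_j(1-G_j)\le2$. Therefore
$$\mathbf 1_{\rm error}L\le2\cdot\mathbf 1_{\rm error}+\sum_{j=1}^Jv_jG_j.$$

Given $m$, the variable $v_j$ depends only on $b[B(i_j,3r)]$ and the patch at $i_j$. The variable $G_j$ depends only on other patches and on $b$ outside $B(i_j,R-3r)$. Their joint law is therefore within $\beta$ of the product of their marginals. As $0\le v_jG_j\le2$,
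$$\mathbb E[v_jG_j\mid m]\le\tfrac12\,\mathbb E[v_j\mid m]\sum_{k<j}\mathbb E[v_k\mid m]+2\beta.$$
The sum over $j$ is at most $\bar L(m)^2/4+2\beta|m|$. Averaging over $m$ and using (6) gives
$$\mathbb E[\mathbf 1_{\rm error}L]\le2\mathcal E+\alpha z^2T^2+2\beta\#^*.$$
Together with (5), this proves (4). ∎

**Lemma 8 (Misses and confusions).** *If $\epsilon<\alpha/32$, then*
$$2\,\mathrm{FN}+\mathrm{CF}\le\frac{2\#_{\max}\epsilon}{\alpha-3\epsilon}+8\nu\theta\rho|I|.$$

*Proof.* Let $H=T-2y$. We have $2y\#_{\max}=8V\rho\#^*=8\nu\theta\rho|I|$. By Lemma 5 it suffices to prove $H\le2\epsilon/(\alpha-3\epsilon)$. We may assume $H>0$, so that $T-y>T/2$.

If $T\ge1/4$, then (4) with $z=1/(4T)$ gives $2\epsilon/\alpha\ge1/8-1/16$, contrary to the hypothesis. Hence $0<H\le T<1/4$. Taking $z=1$ gives
$$\frac{2\epsilon}{\alpha}\ge\frac{T+H}{2}-T^2=H(1-H)+(T-H)\Big(\frac12-T-H\Big)\ge H(1-H).$$
Since $H<1/4$, this yields $H\le8\epsilon/(3\alpha)$. Substituting that bound into the factor $1-H$ gives $H\le2\epsilon/(\alpha-3\epsilon)$. ∎

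### B.3 Main Proof

Assume first that $\epsilon<\alpha/32$. Classify each motif $(i,c)$ by the activations in $B(i,t)$. There may be none, exactly one with the wrong kind under $\tau$, exactly one with the right kind, or several. Denote the four expected counts by $\mathrm{FN}_t$, $\mathrm{CF}_t$, $\mathrm{OK}$ and $\mathrm{MU}$. They sum to $\#^*$.

*Comparison with lone inputs.* Windows centered in $B(i,t)$ avoid all other footprints, since motifs are more than $2r+t$ apart. Given $m$, their outputs therefore have the same joint law as in the lone input, even if the motif is not clear. By Separation, a lone code has an activation outside $B(0,t)$ with probability at most $\Lambda|\Delta|\rho$. Unless this happens, restricting the code to $B(0,t)$ leaves its class unchanged. Hence
$$\mathrm{FN}_t\le\mathrm{FN}+\Lambda\theta\rho|I|,\qquad 2\,\mathrm{FN}_t+\mathrm{CF}_t\le2\,\mathrm{FN}+\mathrm{CF}+2\Lambda\theta\rho|I|. \tag{7}$$

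*The activation budget.* The balls $B(i,t)$ are disjoint. At least $|I|-|\Delta||m|$ positions lie outside all cells, and each has $\rho$ activations in expectation given $m$. Thus
$$\#(\hat g)\ge\mathrm{OK}+\mathrm{CF}_t+2\,\mathrm{MU}+(1-\theta)\rho|I|.$$
Since $\#(\hat g)\le(1+\sigma)\#^*$, it follows that
$$\mathrm{MU}+(1-\theta)\rho|I|\le\mathrm{FN}_t+\sigma\#^*. \tag{8}$$
Dropping $\mathrm{MU}$ and applying (7) and Lemma 4 gives
$$\big(1-(2+\Lambda)\theta\big)\rho|I|\le\Big(\frac{2\epsilon}{\alpha}+\sigma\Big)\#^*. \tag{9}$$

*Conclusion.* Using (8), then (7) and Lemma 8, and finally (9), we obtain
$$\begin{aligned}
\#^*-\mathrm{OK}&\le2\,\mathrm{FN}_t+\mathrm{CF}_t+\sigma\#^*-(1-\theta)\rho|I|\\
&\le\frac{2\#_{\max}\epsilon}{\alpha-3\epsilon}+\sigma\#^*+\big((8\nu+2\Lambda+1)\theta-1\big)\rho|I|\\
&\le\#^*\Big[\frac{2w\epsilon}{\alpha-3\epsilon}+\sigma+C\Big(\frac{2\epsilon}{\alpha}+\sigma\Big)\Big].
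\end{aligned}$$
Inequality (2) follows because
$$\mathcal E_m^t\le1-\frac{\mathrm{OK}}{(1+\sigma)\#^*}\le\sigma+\frac{\#^*-\mathrm{OK}}{\#^*}.$$
For $\epsilon<\alpha/32$, (2) implies (1). For $\epsilon\ge\alpha/32$, (1) holds because $\mathcal E_m^t\le1$. ∎

## C Lower Bounds and Counterexamples

### C.1 A Common Construction

Give each edit type its own *site* $i$, with sites far from one another and from the boundary. Each site has two states, the two sides of its edit at position $i$. With probability $2\alpha$, all sites take independent uniform states. Otherwise all sites are empty. We call this arrangement a *board*. We may add *extra motifs*, independent of the board, at distance greater than $R$ from every possible board motif.

Suppose that switching the state of any one site changes the label. For each edit type, pair the configurations that differ only at its site. The resulting flow has mass $2\alpha\cdot\frac12=\alpha$, and both marginals are at most $P_m$. Thus $(\alpha,R)$-Motif-Necessity holds. By symmetry, all kinds have the same expected count on the board.

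### C.2 Proof of Theorem 2

Use a zero background. A patch of kind $c$ is zero except at its center, where its value is $c+Z$ with $Z$ uniform on $[0,1)$. The true detector reads the integer part of the center pixel.

Take a board, and add fixed, well-separated extra motifs so that kind $1$ is most frequent and $w$ is as close as desired to the prescribed value. Enlarge $I$ until $C=0$.

The label lists all motifs of kinds other than $1$ and records whether the deletion site of kind $1$ is occupied. Every replacement involves a kind other than $1$, so switching any site changes the label.

(a) Let $\hat g$ report kinds other than $1$ exactly. On a motif of kind $1$, it does not fire if $Z<\eta$. If $\eta\le Z<\eta+\eta'$, it fires in channel $1$ at the center and at one fixed neighboring offset. Otherwise it fires in channel $1$ at the center only.

The decoder reads the label from the activations. It errs exactly when the deletion site of kind $1$ is occupied and that motif is missed, so $\mathcal E=\alpha\eta$. Also $\sigma=w(\eta'-\eta)$ and $\mathrm{OK}=\#^*(1-w(\eta+\eta'))$. Therefore
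$$\mathcal E_m=\frac{\sigma+w(\eta+\eta')}{1+\sigma}=\frac{2w\eta+2\sigma}{1+\sigma}.$$

(b) Part (a) with $\eta=\eta'>0$ gives $k\ge2w/\alpha$. The model that reports every motif in channel $1$ has $\mathcal E_m=1-w$. A decoder that always returns the label of the empty board has error at most $2\alpha$. Hence
$$\alpha k\ge\max\{2w,(1-w)/2\}\ge2/5.\qquad∎$$

### C.3 Proof of Theorem 3(a): Shared Noise

Let $l=1$, and let the background consist of i.i.d. fair bits. There are four kinds $(\chi,v)$, with direction $\chi\in\{-1,1\}$ and bit $v\in\{0,1\}$. Patches are deterministic. Each patch pixel has a value outside $\{0,1\}$ that identifies the kind and the pixel's offset from the center.

Take a board with $\alpha=1/2$ and label $h^*(m)=m$. Four sites have an edit of the form $((\chi,v),(\chi,1-v),0)$. For each such site $i$, add a fixed *companion* of kind $(-\chi,v)$ at $i+6r\chi$. All motifs are at least $6r$ apart, so the GBS assumptions hold. The four kinds still have equal expected counts. Enlarging $I$ makes $\theta$ arbitrarily small.

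For a motif of kind $(\chi,v)$ at $i$, let $\hat g$ fire once, at position $i+2r\chi$, in channel
$$\big(\chi,\ v\oplus b[i+3r\chi]\big).$$
This rule is local, since the window at $i+2r\chi$ contains both the patch pixel $i+r\chi$ and the background pixel $i+3r\chi$. There are no other activations, so $\#(\hat g)=\#^*$.

The activations determine the pattern. At a deletion site, the presence of an activation gives the state. If a replacement changes the direction, the channel gives the state. If it preserves the direction and has a nonzero shift, the position gives the state. At each of the four remaining sites, the motif and its companion read the same background bit. The companion's kind is fixed, so the decoder can cancel this bit. Thus $\mathcal E=0$.

Each motif is reported uniformly in one of the two channels of its direction. Under any $\tau$, each channel therefore recovers at most $\#^*/8$ motifs in expectation, with equality for the identity assignment. Hence $\mathcal E_m=1/2$. ∎

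The confusion lemma of GBS treats the activations in other cells as functions of the pixels outside $B(i,3r)$. That step fails here, because the companion reads a pixel inside this ball.

### C.4 Proof of Theorem 3(b): Reporting Absence

We use Corollary 6 of Holroyd and Liggett (2016): *every non-lattice shift of finite type on $\mathbb Z$ almost surely contains some stationary finitely dependent process.* Non-lattice means that, for some allowed word of the defining length, the possible recurrence times have greatest common divisor $1$.

Let $l=n=1$ and $D=|\Delta|=4r+1$. For the prescribed $\theta$, put
$$\rho=\frac{\theta}{(1-\theta)D}\in(1/D,\,1].$$

The binary sequences whose gaps between successive ones all equal $N$ or $N+1$ form a shift of finite type. It is non-lattice, because two copies of a block beginning and ending in a one can be joined by either gap. Take a stationary finitely dependent process in this shift.

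Mark each one, and also every $D$th position after it until the next one. The marks are stationary and finitely dependent, and every interval of $D$ positions contains a mark. Their density is at most $\lceil(N+1)/D\rceil/N$, which is less than $\rho$ for large $N$. Add i.i.d. marks to bring the density to exactly $\rho$. Let the background $b$ be the indicator of the marks, and choose $R$ large enough that $\beta=0$.

A patch has value $3$ at its center and $2$ elsewhere. Take a board with $\alpha=1/2$. It has a single site, and the label records whether that site is occupied. On a sufficiently long interval $I$, add extra motifs with disjoint cells until the coverage is $\theta$. Making one of them present with a suitable probability gives exact equality.

Let $\hat g$ fire at $j$ exactly when $x[j]=1$ and $p(j)$ contains no patch pixel. It fires at the marked positions outside all cells, so
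$$\#(\hat g)=\rho(1-\theta)|I|=\theta|I|/D=\#^*.$$
It never fires in a motif cell, so $\mathcal E_m=1$. The cell of the board's site contains an activation exactly when the site is empty, so some decoder has $\mathcal E=0$. ∎

At $\theta=D/(D+1)$ the background is constant and the Holroyd–Liggett theorem is not needed. The false-negative lemma of GBS infers from low density that a cell of background has no activation with probability at least $1/2$. In this example that probability is zero.
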